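\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\orac}{\mathcal{O}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Est}{\mathsf{Est}}
\DeclareMathOperator{\polylog}{polylog}

\title{Elementary Proofs of the Quantum Bounds for Computing (Coarse) Correlated Equilibria of General-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For games with $m$ players and $n$ actions each, Li, Wang, and Zhang showed that a quantum computer finds an $\eps$-correlated equilibrium (CE) with $\tO(m\sqrt n)$ queries for fixed $\eps$, that it finds an $\eps$-coarse correlated equilibrium (CCE) with $\tO(m\sqrt n/\eps^{2.5})$ queries, and that $\Omega(m\sqrt n)$ queries are necessary. We give short proofs of all three results, including the time bounds. The only quantum algorithms we import are amplitude amplification and amplitude estimation. The main step is an elementary sampler for slowly changing Gibbs distributions, whose state is one integer for each of a fixed set of buckets. Our lower bound also holds at constant accuracy, where the original needs $\eps=O(1/m)$.
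\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
Players who repeatedly use the Multiplicative Weight Update (MWU) rule approach an equilibrium. Grigoriadis and Khachiyan~\cite{GK} used this to solve zero-sum games with $\tO(n/\eps^2)$ queries. Each round draws from a Gibbs distribution, and quantum samplers reduced the total to $\tO(\sqrt n/\eps^3)$~\cite{AG} and then to $\tO(\sqrt n/\eps^{2.5})$~\cite{BGJST,GJLW}.

Li, Wang, and Zhang~\cite{LWZ} carried these speedups over to general-sum games and proved a matching lower bound in $m$ and $n$. Their proofs, the only ones we know, use four substantial theorems: the swap regret bound of~\cite{PR,DDFG}, the Gibbs sampler of~\cite{GJLW}, the dynamic Gibbs sampler of~\cite{BGJST}, and the strong direct product theorem of~\cite{LR}. Both samplers rest in turn on quantum singular value transformation (QSVT) and on bounded polynomial approximations of the exponential.

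\paragraph{Contributions.}
We prove the three main theorems of~\cite{LWZ} without assuming any of these results. The model is theirs. Player $i\in[m]$ has a loss function $\cL_i\colon[n]^m\to[0,B]$, and we assume $n\ge2$ and $0<\eps<B$.

\begin{definition}
A query is one application of $\orac_\cL\colon\ket{i}\ket{a}\ket{z}\mapsto\ket{i}\ket{a}\ket{z\oplus\cL_i(a)}$, where $i\in[m]$ and $a\in[n]^m$. Time counts one- and two-qubit gates, including those spent on reading memory.
\end{definition}

\begin{problem}[\cite{LWZ}]\label{prob}
Given $\orac_\cL$, $\eps$, and $\alpha\in(0,1)$, produce a state $\sum_a\sqrt{q(a)}\ket a\ket{\psi_a}$, with arbitrary unit vectors $\ket{\psi_a}$, so that $q$ is an $\eps$-CE (or $\eps$-CCE) with probability at least $1-\alpha$.
\end{problem}

\begin{theorem}\label{thm:ce}
Problem~\ref{prob} for CE can be solved with probability one using
\[
O(m\sqrt n)\cdot(\log(n)B/\eps)^{O(B/\eps)}\cdot\polylog(mn)
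\]
queries. The time obeys the same bound with $m^2\sqrt n$ in place of $m\sqrt n$.
\end{theorem}

\begin{theorem}\label{thm:cce}
With $\tO(m\sqrt n\,(B/\eps)^{2.5})$ queries and $\tO(m^2\sqrt n\,(B/\eps)^{4.5})$ time, a quantum algorithm outputs a classical list of $\tO(B^2/\eps^2)$ action profiles whose uniform distribution is an $\eps$-CCE with probability at least $1-\alpha$.
\end{theorem}

These are the bounds of the formal statements in~\cite[Appendix B]{LWZ}, except that the first no longer depends on $\alpha$.\footnote{For $B=1$, the informal statement in~\cite{LWZ} abbreviates the overhead in Theorem~\ref{thm:ce} to $(\log(mn))^{O(1/\eps)}$. Theorem~\ref{thm:ce} gives this when $1/\eps\le\log(mn)$. Otherwise $mn\le2^{O(1/\eps)}$, and classical dynamics of cost polynomial in $m$, $n$, and $1/\eps$~\cite{BM} already meet it.}

\begin{theorem}\label{thm:lower}
Suppose that $\eps\le B/6$, or that $\eps\le2B/3$ and $n\ge5$. Computing an $\eps$-CE or an $\eps$-CCE with probability at least $2/3$ takes $\Omega(m\sqrt n)$ quantum queries.
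\end{theorem}

The lower bound in~\cite{LWZ} assumes $\eps<\min\{1/3,2B/(3m)\}$. Theorem~\ref{thm:lower} covers this range whenever $m\ge4$ or $n\ge5$, and the finitely many other pairs $(m,n)$ do not affect an asymptotic bound. It also applies when $\eps$ is fixed and $m$ grows. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\caption{Ingredients of the proofs, beyond amplitude amplification and estimation. Everything in the last column is proved in this paper.}\label{tab}
\centering\small
\begin{tabular}{|l|p{7.2cm}|p{5cm}|}
\hline
Step & In~\cite{LWZ} and the results it cites & This paper\\\hline
CE, convergence & Swap regret theorem; batches of samples; Hoeffding's inequality & A telescoping sum and linearity of expectation\\\hline
CE, sampling & Consistent amplitude estimation; maximum finding; QSVT & Rejection sampling on exact sums\\\hline
CCE, convergence & MWU regret bound; ghost iterates; Azuma's inequality twice & One potential and Markov's inequality\\\hline
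CCE, sampling & Maintenance of a hint vector and a normalizing constant; polynomial approximation; QSVT & Bucket counters and comparison with a random threshold\\\hline
Lower bound & Search lower bound; strong direct product theorem & An average inner product\\\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
For CE we use the multi-scale MWU of Peng and Rubinstein~\cite{PR} and Dagan et al.~\cite{DDFG}, and we include their telescoping argument. The simplification is that Problem~\ref{prob} lets the entire history of play sit in $\ket{\psi_a}$. It then suffices to bound the expected gain of each fixed deviation, so no concentration inequality is needed. The number of rounds is also small enough that cumulative losses can be added up exactly.

For CCE the difficulty is to sample $j$ with probability proportional to $e^{-u(j)}$, when a quantum search can afford to know $u(j)$ only to within a constant. Two observations resolve it. First, split the actions into $k$ buckets of nearly equal size, in any way, and bound each weight by the largest weight in its bucket. These bounds sum to at most $\lceil n/k\rceil$ times the total weight, because the $k$ maxima are distinct terms of that total. Second, the error made by using a rough value of $u(j)$ can be cancelled after the search, by comparing $u(j)$ with a random threshold. The threshold is rarely close to $u(j)$, so the comparison is cheap.

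Step-function envelopes, two-stage acceptance, and comparisons refined on demand are classical simulation devices~\cite{Dev,CF,LKPR}. Reusing an envelope for about $1/\eps$ rounds is the idea of Bouland et al.~\cite{BGJST}, and storing the sampled profiles in quantum-readable memory is from~\cite{LWZ}. We have not seen the two observations above used for quantum Gibbs sampling.

For the lower bound we keep the hard games of~\cite{LWZ} and apply Ambainis's inner product argument~\cite{Amb} to a random player.

\paragraph{Open questions.}
\begin{itemize}
\item Can the exponent $2.5$ in Theorem~\ref{thm:cce} be lowered? For zero-sum games, Sannia et al.~\cite{SJLM} recently obtained the different tradeoff $\tO(n/\eps^{4/3})$.
\item The question from~\cite{LWZ} of whether the time can be made linear in $m$ is not settled here.
\end{itemize}

\section{Preliminaries}

In the upper bounds we divide the losses and $\eps$ by $B$, so that $B=1$. The notation $\tO$ hides polylogarithmic factors in $m$, $n$, $1/\eps$, the number of rounds, and inverse failure probabilities.

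\subsection{Game theory and no-regret learning}

For a profile $a\in[n]^m$, write $a_{-i}$ for the actions of the players other than $i$.

\begin{definition}
A distribution $q$ on $[n]^m$ is an $\eps$-CE if
\[
\E_{a\sim q}\bigl[\cL_i(a)-\cL_i(\phi(a_i),a_{-i})\bigr]\le\eps
\]
for every player $i$ and every $\phi\colon[n]\to[n]$. It is an $\eps$-CCE if this holds for every $i$ and every constant $\phi$.
\end{definition}

For $u\in\mathbb R^n$, let $G(u)$ be the Gibbs distribution, which gives $j$ probability proportional to $e^{-u(j)}$. Both convergence proofs use the following standard calculation (compare~\cite{GK,AG}).

\begin{lemma}\label{lem:mwu}
Let $k\ge1$, $\ell_1,\dots,\ell_N\in[0,1]^n$, and $x_t=G(\frac1k\sum_{s<t}\ell_s)$. For any $y_1,\dots,y_N\in[0,1]$, the potential $\Phi_t=\sum_j\exp\bigl(\frac1k\sum_{s\le t}(y_s-\ell_s(j))\bigr)$ satisfies $\Phi_0=n$ and
\begin{equation}\label{eq:pot}
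\Phi_t\le\Phi_{t-1}\Bigl(1+\frac{y_t-\langle x_t,\ell_t\rangle}{k}+\frac1{k^2}\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:regret}
\sum_t\langle x_t,\ell_t\rangle\le\min_j\sum_t\ell_t(j)+k\ln n+N/k.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi_t/\Phi_{t-1}=\sum_jx_t(j)e^{(y_t-\ell_t(j))/k}$, and $e^z\le1+z+z^2$ for $|z|\le1$. This proves~\eqref{eq:pot}. With $y_t=\langle x_t,\ell_t\rangle$, every term of $\Phi_N$ is at most $ne^{N/k^2}$, which is~\eqref{eq:regret}.
\end{proof}

\subsection{Quantum computing}

A \emph{trial} is a quantum circuit whose measured outcome includes a flag, ``pass'' or ``fail''. We describe trials as randomized procedures, to be run coherently. In the next two facts, $p$ is the probability of passing, and a \emph{call} is a use of the trial or its inverse, with a reflection on its qubits.

\begin{fact}[Amplitude amplification~\cite{BBHT,BHMT}]\label{fact:aa}
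Given $p_0>0$, a circuit with $O(p_0^{-1/2}\log(1/\zeta))$ calls returns either ``none'' or a passing outcome. A returned outcome has the law of the trial conditioned on passing. If $p\ge p_0$, then ``none'' has probability at most $\zeta$.
\end{fact}

To get this form, run the trial once directly and once with a uniformly random number, less than $\lceil p_0^{-1/2}\rceil$, of Grover iterations. If $p\ge p_0$, one of the two runs passes with probability at least $1/4$~\cite[Lemma 2]{BBHT}. Repeat $O(\log(1/\zeta))$ times. Grover iterations only rescale the passing component of the state, which gives the stated law.

\begin{fact}[Amplitude estimation~{\cite[Theorem 12]{BHMT}}, with a median of repetitions]\label{fact:ae}
Given $\gamma\in(0,1]$, a circuit with $O(\gamma^{-1}\log(1/\zeta))$ calls returns a number that lies in $[p-\gamma,p]$ except with probability $\zeta$.
\end{fact}

A table of $T$ profiles can be read in superposition (a QRAM) with $\tO(mT)$ gates, by one controlled copy per entry. As usual, losses have polylogarithmically many bits. Rotation angles and continuous random variables are computed to $O(\log(1/\zeta))$ bits, and each such rounding changes the output law by $O(\zeta)$. We always take $\zeta$ to be a small inverse polynomial in the total cost and in the inverse of the allowed error. This costs only logarithmic factors, so we do not mention rounding again.

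\subsection{Quantum algorithms for games}

Quantum versions of MWU draw from $G(u)$ by rejection sampling, accelerated with Fact~\ref{fact:aa} as in Grover~\cite{Gro}. Van Apeldoorn and Gily\'en~\cite{AG} use uniform proposals. Bouland et al.~\cite{BGJST} learn better proposals from earlier samples. Gao et al.~\cite{GJLW}, following Hamoudi~\cite{Ham}, build them from the $k$ largest weights. The three Gibbs samplers all implement the acceptance probability by QSVT. We use none of them below.

\section{Quantum algorithm for computing correlated equilibria}

Both algorithms generate profiles $a^{(1)},\dots,a^{(T)}$. The loss vector of player $i$ in round $t$ is
\[
\ell_{i,t}=\cL_i(\,\cdot\,,a^{(t)}_{-i})\in[0,1]^n.
\]

Let $T=H^k$. For $0\le r\le k$, cut $[T]$ into consecutive \emph{$r$-blocks} of length $H^r$. For $r\in[k]$, let $I_r(t)$ be the set of rounds in the $r$-block of $t$ that precede the $(r-1)$-block of $t$, and put
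\[
x_{i,r,t}=G\Bigl(\frac1{kH^{r-1}}\sum_{s\in I_r(t)}\ell_{i,s}\Bigr).
\]
Thus level $r$ restarts MWU in each $r$-block and takes one step per $(r-1)$-block, using the average loss of that block. Appendix~\ref{app:ce-impl} implements Algorithm~\ref{alg:ce}, and Appendix~\ref{app:ce} proves Theorem~\ref{thm:ce}.

\begin{algorithm}[ht]
\caption{Multi-scale MWU with one sample per round, run coherently}\label{alg:ce}
\begin{algorithmic}[1]
\State \textbf{Parameters} $k=\lceil4/\eps\rceil$, $H=\lceil k^2\ln n\rceil$, $T=H^k$
\For{$t=1,\dots,T$}
\State Each player $i$ independently picks a uniform $r\in[k]$ and draws $a_i^{(t)}\sim x_{i,r,t}$.
\EndFor
\State \Return $a^{(\tau)}$ for a uniform $\tau\in[T]$.
\end{algorithmic}
\end{algorithm}

\section{Quantum algorithm for computing coarse correlated equilibria}

As in~\cite{LWZ}, the players follow the dynamics of Grigoriadis and Khachiyan~\cite{GK}, shown in Algorithm~\ref{alg:cce}.

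\begin{algorithm}[ht]
\caption{MWU with one sample per round}\label{alg:cce}
\begin{algorithmic}[1]
\State \textbf{Parameters} $k=\lceil2/\eps\rceil$, $T=\lceil k^2\ln(2mn/\alpha)\rceil$
\For{$t=1,\dots,T$}
\State Each player $i$ independently draws $a_i^{(t)}\sim G(\frac1k\sum_{s<t}\ell_{i,s})$. Store $a^{(t)}$.
\EndFor
\State \Return the list $a^{(1)},\dots,a^{(T)}$.
\end{algorithmic}
\end{algorithm}

To make the draws, fix a player and let $u=\frac1k\sum_{s<t}\ell_{i,s}$. Amplitude estimation supplies a random value $\Est(j,\gamma)\in[u(j)-\gamma,u(j)]$. Assume $k\le n$, and split $[n]$ once and for all into $k$ nonempty intervals, the \emph{buckets}, of size at most $\lceil n/k\rceil$. Bucket $b$ has an integer counter $c_b$, initially $0$, which tracks the minimum of $u$ on $b$. Algorithm~\ref{alg:sampler} is the sampler.

\begin{algorithm}[ht]
\caption{One player's draw from $G(u)$ in round $t$}\label{alg:sampler}
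\begin{algorithmic}[1]
\State \textbf{Refresh.} If $t\in\{k+1,2k+1,\dots\}$, then for each bucket $b$ amplify the following trial with $p_0=1/|b|$: draw $j\in b$ uniformly and pass if $\Est(j,1)<c_b+1$. If the result is ``none'', increase $c_b$ by $1$.
\State \textbf{Propose.} Let $C=\sum_b|b|e^{-c_b}$. Obtain $(j,v)$ by amplifying the following trial with $p_0=e^{-4}/\lceil n/k\rceil$: draw $j$ with probability $e^{-c_b}/C$, where $b$ is its bucket; set $v=\Est(j,1)$; pass with probability $\min\{1,e^{c_b-1-v}\}$.
\State \textbf{Accept.} Draw $\xi$ from the exponential distribution of mean $1$. If $v+\xi>u(j)$, return $j$. Otherwise, or if step 2 gave ``none'', go back to step 2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sampler}
Let $2\le k\le\min\{n,T\}$ and $\delta\in(0,1)$. Using Algorithm~\ref{alg:sampler}, the output of Algorithm~\ref{alg:cce} can be generated to within total variation distance $\delta$ with $\tO(mT^2k^{-3/2}\sqrt n)$ queries in the worst case, and $\tO(mT)$ gates per query.
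\end{lemma}

Appendix~\ref{app:cce-impl} proves the lemma, including how to make the comparison in step 3. Appendix~\ref{app:cce} deduces Theorem~\ref{thm:cce}.

\section{Quantum lower bounds}

Every $\eps$-CE is an $\eps$-CCE, so it suffices to treat CCE.

\begin{definition}[Hard instance~\cite{LWZ}]\label{def:hard}
For $g\in[n]^m$, the game $g$ has $\cL_i(a)=0$ if $a_i=g_i$, and $\cL_i(a)=B$ otherwise.
\end{definition}

An $\eps$-CCE of this game gives the event $a_i=g_i$ probability at least $1-\eps/B$, since player $i$ could always play $g_i$. Run an algorithm that succeeds with probability at least $2/3$ and draw one profile $a$ from its output, whether that is a state or a classical description. For all $g$ and $i$, we get $a_i=g_i$ with probability at least $\rho=\frac23(1-\eps/B)$.

\begin{lemma}\label{lem:lower}
Suppose that a quantum algorithm outputs a profile $a$ with $\Pr[a_i=g_i]\ge\rho>1/n$ for every game $g$ and every $i$. Then it makes at least $\frac18(\rho-1/n)^2\,m\sqrt{n-1}$ queries.
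\end{lemma}

The proof is in Appendix~\ref{app:lower}. If $\eps\le B/6$, then $\rho-1/n\ge\frac59-\frac12=\frac1{18}$. If $\eps\le2B/3$ and $n\ge5$, then $\rho-1/n\ge\frac29-\frac15=\frac1{45}$. Theorem~\ref{thm:lower} follows.

\appendix

\section{Technical details of algorithms}

\subsection{Implementation of Algorithm~\ref{alg:ce}}\label{app:ce-impl}

Each draw is from some $G(u)$ with $u\in[0,H]^n$. An entry $u(j)$ can be computed reversibly with $O(T)$ queries by adding up its terms. For each $c=0,\dots,H$, amplify with $p_0=1/n$ the trial that draws $j$ uniformly and passes if $u(j)<c+1$. Except with probability $\zeta$, the least $c$ that yields an outcome is $\lfloor\min_ju(j)\rfloor$.

With this $c$, amplify the trial that draws $j$ uniformly and passes with probability $\min\{1,e^{c-u(j)}\}=e^{c-u(j)}$. It passes with probability at least $p_0=1/(en)$, and the returned $j$ has law $G(u)$. If no $c$ or no $j$ is found, use action $1$. A draw therefore costs $\tO(HT\sqrt n)$ queries and has error $O(\zeta)$. Choose $\zeta$ so that the whole run has total variation error at most $\eps/8$.

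Every loop has a length fixed in advance. Deferring all measurements thus gives a unitary circuit of the same size. Its final state is $\sum_a\sqrt{q(a)}\ket a\ket{\psi_a}$, where $q$ is the law of the returned profile and $\ket{\psi_a}$ holds all other registers.

\subsection{Proof of Theorem~\ref{thm:ce}}\label{app:ce}

\begin{proof}
\textbf{Correctness.} Fix a player $i$, whose index we drop from $x$ and $\ell$, and a map $\phi\colon[n]\to[n]$. For any history of play, put
\[
M_r=\sum_{r\text{-blocks }J}\ \min_j\sum_{t\in J}\ell_t(j)\in[0,T].
\]
Apply~\eqref{eq:regret} in each $r$-block to the average losses of its $H$ sub-blocks. Since $k\ln n+H/k\le2H/k$, multiplying by $H^{r-1}$ and summing over the $r$-blocks gives
\[
\sum_t\langle x_{r,t},\ell_t\rangle\le M_r+2T/k.
\]
Since $x_{r,t}$ is constant on each $(r-1)$-block, we also have $\sum_t\langle x_{r,t},\ell_t\circ\phi\rangle\ge M_{r-1}$. Subtract and average over $r\in[k]$. For $p_t=\frac1k\sum_rx_{r,t}$, the sum telescopes to
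\begin{equation}\label{eq:swap}
\frac1T\sum_t\langle p_t,\ell_t-\ell_t\circ\phi\rangle\le\frac{M_k-M_0}{kT}+\frac2k\le\frac{3\eps}4.
\end{equation}

Suppose first that all draws are exact. Given the earlier rounds and $a^{(t)}_{-i}$, the action $a^{(t)}_i$ has law $p_t$. So the expectation of the left side of~\eqref{eq:swap} equals $\E[\cL_i(a)-\cL_i(\phi(a_i),a_{-i})]$ for the returned profile $a$. The implementation error changes this by at most $2\cdot\eps/8$. Hence $q$ is an $\eps$-CE. The circuit is unitary, so it always prepares a state with this $q$.

\textbf{Query complexity.} The $mT$ draws take $\tO(mT^3\sqrt n)$ queries, and $T=(\log(n)/\eps)^{O(1/\eps)}$.

\textbf{Time complexity.} Each query needs $\tO(m)$ gates, to copy a stored profile and do the arithmetic.
\end{proof}

\begin{remark}
The algorithm of~\cite{LWZ} also leaves a classical record that determines its equilibrium. Problem~\ref{prob} does not ask for one, but their batching provides it here too. Let $\ell_{i,t}$ be an average over $S=O(\eps^{-2}\log(mnT/\alpha))$ independent profiles per round. By Hoeffding's inequality, with probability at least $1-\alpha$ all its entries, for all $i$ and $t$, are within $\eps/8$ of their conditional means. Then~\eqref{eq:swap} shows that $\frac1T\sum_t\bigotimes_ip_{i,t}$ is an $\eps$-CE. The cost grows by a factor $\tO(S^2)$.
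\end{remark}

\subsection{Implementation of Algorithm~\ref{alg:cce}}\label{app:cce-impl}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Fix a player $i$ and put $\beta=T/k$. Consider the trial that draws $s\in[T]$ uniformly, fails if $s\ge t$, and otherwise passes with probability $\ell_{i,s}(j)$. It makes $O(1)$ queries and QRAM reads, and passes with probability $u(j)/\beta$. So Fact~\ref{fact:ae} implements $\Est(j,\gamma)$ with $\tO(\beta/\gamma)$ queries. Until the last step of the proof, assume that $\Est$ never errs and that amplification never returns ``none'' when $p\ge p_0$.

\textbf{The counters.} Let $\mu_b=\min_{j\in b}u(j)$. We claim that at all times
\begin{equation}\label{eq:inv}
c_b\le\mu_b\le c_b+3.
\end{equation}
The value $\mu_b$ never decreases, and it grows by at most $1$ in $k$ rounds. So it suffices to show that $c_b\le\mu_b\le c_b+2$ at the start, which is clear, and after each refresh. Assume~\eqref{eq:inv} just before a refresh. If some $j$ passes, then $u(j)<c_b+2$, as required. If the result is ``none'', then $\mu_b\ge c_b+1$, because an action with $u(j)<c_b+1$ passes whenever it is drawn. Increasing $c_b$ then gives the required bounds.

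\textbf{Correctness.} In step 2 we have $v\ge u(j)-1\ge c_b-1$, so the minimum with $1$ has no effect. The trial therefore produces $(j,v)$ and passes with probability
\begin{equation}\label{eq:joint}
\Pr[\Est(j,1)=v]\cdot\frac{e^{-v}}{eC}.
\end{equation}
Let $Z=\sum_je^{-u(j)}$. Since $v\le u(j)$, the total probability of passing is at least $Z/(eC)$. This is at least $p_0$, because~\eqref{eq:inv} gives
\[
C\le e^3\lceil n/k\rceil\sum_be^{-\mu_b}\le e^3\lceil n/k\rceil Z.
\]
Step 3 accepts with probability $\Pr[\xi>u(j)-v]=e^{v-u(j)}\ge1/e$. Multiplying~\eqref{eq:joint} by $e^{v-u(j)}$ and summing over $v$ gives $e^{-u(j)}/(eC)$. So the returned action has law exactly $G(u)$, whatever the values of the counters. The players use independent randomness, so the profiles have the law prescribed by Algorithm~\ref{alg:cce}.

\textbf{The comparison.} Decide whether $z=v+\xi$ exceeds $u(j)$ in stages $h=1,\dots,\lceil\log_2k\rceil$. At each stage but the last, compute $w=\Est(j,2^{-h})$. The interval $[w,w+2^{-h}]$ contains $u(j)$, so we can stop unless it also contains $z$. At the last stage, add up $u(j)$ exactly with at most $T\le\beta2^h$ queries. Thus stage $h$ always costs $\tO(\beta2^h)$ queries. A stage $h\ge2$ is reached only if $|z-u(j)|\le2^{1-h}$. The density of $\xi$ is at most $1$, so each stage $h$ is reached with probability at most $2^{2-h}$, whatever happened before $\xi$ was drawn.

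\textbf{Query complexity.} Except with probability $\zeta$, a round needs only $O(\log(1/\zeta))$ proposals. Allow no more, so that there are at most $N=\tO(T)$ proposals in all. The refreshes use at most $(T/k)\cdot k=T$ further amplifications. Every amplification costs $\tO(\beta\sqrt{n/k})$ queries.

Let $N_h$ be the number of comparisons that reach stage $h$. Then $\E[2^{N_h}]\le(1+2^{2-h})^N$. By Markov's inequality, $N_h=O(N2^{-h}+\log(1/\zeta))$ except with probability $\zeta$, and again we allow no more. The comparisons then cost
\[
\sum_hN_h\cdot\tO(\beta2^h)=\tO(\beta(N+k))=\tO(\beta T).
\]
A run that would exceed one of these limits stops with an arbitrary output. Over all players, the worst-case number of queries is
\[
Q=\tO\bigl(mT\beta\sqrt{n/k}\bigr)=\tO(mT^2k^{-3/2}\sqrt n).
\]

\textbf{Time complexity.} A QRAM read takes $\tO(mT)$ gates. Drawing a bucket from $k$ known probabilities and reading its counter takes $\tO(k)\le\tO(T)$ gates per trial. These dominate the reflections and the arithmetic.

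\textbf{Errors.} For each $j$, the state prepared by $\Est$ is within $2\sqrt\zeta$ of its normalized projection onto the correct answers. For the analysis only, follow $\Est$ by the plane rotation, controlled on $j$, that takes the first vector to the second. The resulting unitary never errs and is within $2\sqrt\zeta$ of $\Est$ in operator norm. Substituting it everywhere changes the output law by $O(Q\sqrt\zeta)$.

After this substitution, the run agrees with the exact process above until an amplification returns ``none'' despite $p\ge p_0$, or a limit is exceeded. These events have total probability $\tO(mT)\cdot\zeta$. Since $Q$ is polylogarithmic in $1/\zeta$, some $\zeta$ that is inverse polynomial in $mnT/\delta$ makes the total error at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cce}}\label{app:cce}

\begin{proof}
\textbf{Correctness.} Suppose that all draws are exact. Fix a player $i$ and apply Lemma~\ref{lem:mwu} with $\ell_t=\ell_{i,t}$ and $y_t=\cL_i(a^{(t)})$. Given the earlier rounds and $a^{(t)}_{-i}$, the mean of $y_t$ is $\langle x_t,\ell_t\rangle$. So~\eqref{eq:pot} gives $\E[\Phi_T]\le ne^{T/k^2}$.

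If some fixed action saves player $i$ more than $\eps\ge2/k$ on average over the list, then $\Phi_T>e^{2T/k^2}$. By Markov's inequality, this has probability at most $ne^{-T/k^2}\le\alpha/(2m)$. Summing over the players and allowing an implementation error $\delta=\alpha/2$ gives failure probability at most $\alpha$.

\textbf{Query complexity.} We have $T=\tO(k^2)$ and $k=O(1/\eps)$. If $n\ge k$, Lemma~\ref{lem:sampler} uses $\tO(m\sqrt n\,k^{2.5})$ queries. If $n<k$, we fall back on the classical method, as in~\cite{GJLW}, and store every vector $u$ explicitly. This uses $mTn\le mT\sqrt{nk}=\tO(m\sqrt n\,k^{2.5})$ queries.

\textbf{Time complexity.} In both cases there are $\tO(mT)$ gates per query, for a total of $\tO(m^2\sqrt n\,k^{4.5})$. One more QRAM read prepares $T^{-1/2}\sum_t\ket{a^{(t)}}\ket t$, which solves Problem~\ref{prob}.
\end{proof}

\section{Technical details of lower bounds}\label{app:lower}

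\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Defer all measurements, and let $\psi_g$ be the current state of the algorithm on game $g$. Choose $g\in[n]^m$ and $i\in[m]$ uniformly. Obtain $g'$ from $g$ by changing $g_i$ to a uniformly random different action. The triples $(g,g',i)$ and $(g',g,i)$ have the same law. We track $W=\E|\langle\psi_g|\psi_{g'}\rangle|$, which starts at $1$ and changes only at queries.

Let $\Pi_{i,j}$ project onto the queries to player $i$ that have $a_i=j$. These projectors are mutually orthogonal and commute with the oracles. The oracles of $g$ and $g'$ agree outside the ranges of $\Pi_{i,g_i}$ and $\Pi_{i,g'_i}$. By symmetry, one query therefore changes $W$ by at most
\[
2\,\E\sum_{j\in\{g_i,g_i'\}}\|\Pi_{i,j}\psi_g\|\,\|\Pi_{i,j}\psi_{g'}\|
=4\,\E\bigl[\|\Pi_{i,g_i}\psi_g\|\,\|\Pi_{i,g_i}\psi_{g'}\|\bigr].
\]
Given $g$, the pair $(i,g_i)$ is uniform over $m$ values, so $\E\|\Pi_{i,g_i}\psi_g\|^2\le1/m$. Given $g'$, it is uniform over $m(n-1)$ values, so $\E\|\Pi_{i,g_i}\psi_{g'}\|^2\le1/(m(n-1))$. By Cauchy--Schwarz, after $Q$ queries
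\begin{equation}\label{eq:progress}
W\ge1-\frac{4Q}{m\sqrt{n-1}}.
\end{equation}

Now consider the event $a_i=g_i$ at the end of the algorithm. On game $g$ it has probability at least $\rho$. On game $g'$ its average probability is at most $(1-\rho)/(n-1)\le1/n$, because given $(g',i)$ the action $g_i$ is uniform among the $n-1$ wrong answers. So the trace distance $D$ between $\psi_g$ and $\psi_{g'}$ satisfies $\E[D]\ge\rho-1/n$. For pure states, $|\langle\psi_g|\psi_{g'}\rangle|=\sqrt{1-D^2}\le1-D^2/2$. Hence $W\le1-\frac12(\rho-1/n)^2$, and comparing with~\eqref{eq:progress} proves the lemma.
\end{proof}

\end{document}
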